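# On the Cones Needed for Convex Formulations of Monotone LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard quadratic programming formulation of a monotone linear complementarity problem (LCP) is posed over the cone of the LCP and its polar. We determine when simpler cones will do, if the constant vector of the LCP may enter only the linear term and right-hand side of the program, and one solution is to be recovered by an affine map. All monotone LCPs over products of copies of a closed convex cone $K$ and the real line have second-order cone formulations if and only if $K$ is second-order cone representable. They all have semidefinite formulations if and only if $K$ is semialgebraic, and then second-order cones and a single $3\times3$ block suffice. We also characterize the semialgebraic maps on open sets that have second-order cone formulations.

**Key words.** Monotone Linear Complementarity Problems, Second-Order Cone Programming, Semidefinite Programming, Semialgebraic Sets

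## 1. Introduction

This paper concerns monotone linear complementarity problems (LCPs) over closed convex cones, and the kinds of convex quadratic programs (QPs) that can solve them exactly. Wright [22] showed that for structured LCPs, some cone constraints of the standard QP can be dropped, because a solution of the LCP can be assembled from the primal-dual solution of what remains. A formulation therefore need not describe the feasible set of the LCP. We ask whether it needs the original cone at all.

As in [22], the constant vector $q$ of the LCP enters only the linear term and the right-hand side of the QP. Whenever the LCP is solvable, a fixed affine map must take every primal-dual solution to a solution of the LCP. Our main result, Theorem 4, classifies a cone $K$ by the formulations available for the monotone LCPs over the products $K^m\times\mathbb R^k$.

| Constraints allowed in the QP | All these LCPs have formulations if and only if |
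|---|---|
| linear | $K$ is polyhedral |
| second-order cone | $K$ is second-order cone representable |
| second-order cone, and one $3\times 3$ semidefinite block | $K$ is semialgebraic |
| semidefinite, of any order | $K$ is semialgebraic |

The first line is elementary. The third follows from Theorem 1, by which every semialgebraic map, even a discontinuous or unbounded one, is the projected solution map of such a program. The second rests on Theorem 2, a linear upper bound on the finite values of second-order cone maximization problems that needs no constraint qualification. That bound also covers exponential and power cones.

The closest earlier work deals with representing a convex *set* as a projected slice of a cone. Fawzi [6] proved that the $3\times3$ semidefinite cone has no second-order cone representation. Averkov [1] showed that each increase in block size gives new sets, and Saunderson [17] extended the obstruction to cones with short chains of faces. Scheiderer [18] found semialgebraic cones with no semidefinite representation. These theorems leave open whether the corresponding *problems* can be solved over the simpler cones, and for polytopes the distinction is known to matter [9, 10]. Our results show that Fawzi's separation persists for formulations, while those of Averkov and Scheiderer disappear. A polyhedral predecessor of Theorem 1 is the result of Hempel, Goulart, and Lygeros [8] that continuous piecewise affine maps arise from parametric linear programs.

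The results describe what each type of solver can do in exact arithmetic. The size of our one-block formulation is controlled by the length of an algebraic program for the solution, and we claim no polynomial bound in general. The formulation is also degenerate, which Example 2A shows to be unavoidable for some cones.

Section 2 gives the definitions. Section 3 constructs the formulation with one semidefinite block. Section 4 treats second-order cone formulations and completes the classification, and Section 5 contains examples.

## 2. Background

We write $A^*$ for an adjoint, $K^\circ$ for a polar cone, $N_K$ for a normal cone, and $\mathbb S^r_+$ for the cone of positive semidefinite matrices of order $r$. A constraint in $\mathbb S^r_+$ is a *block of order* $r$. The cone $\mathbb S^2_+$ is isomorphic to the three-dimensional second-order cone. A set is *semialgebraic* if it is a Boolean combination of finitely many polynomial inequalities, and a map or multifunction is semialgebraic if its graph is. We use the Tarski–Seidenberg theorem [3] without comment.

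Given a closed convex cone $K\subset\mathbb R^n$ and a monotone linear operator $M$, that is, one with $\langle x,Mx\rangle\ge0$ for all $x$, the LCP is to find $x$ with

$$x\in K,\qquad q-Mx\in K^\circ,\qquad \langle x,q-Mx\rangle=0. \tag{1}$$

A point that satisfies the first two conditions is *feasible*. We compare (1) with programs

$$\min_z\ \tfrac12\langle z,Qz\rangle-\langle c(q),z\rangle\quad\text{subject to}\quad Az-b(q)\in L. \tag{2}$$

Here $Q$ is self-adjoint and monotone, $L$ is a closed convex cone, $b$ and $c$ are affine, and $Q$, $A$, and $L$ do not depend on $q$. A *primal-dual solution* is a pair $(z,v)$ with

$$Qz-c(q)+A^*v=0,\quad Az-b(q)\in L,\quad v\in L^\circ,\quad \langle v,Az-b(q)\rangle=0. \tag{3}$$

**Definition.** Let $\mathcal S$ be a multifunction on a set $X$. The program (2), together with an affine map $\Pi$, is a *formulation of $\mathcal S$ on $X$* if for each $q\in X$ the system (3) is solvable, and all its solutions satisfy $\Pi(q,z,v)\in\mathcal S(q)$. A formulation of the LCP is a formulation of its solution multifunction on the set of $q$ for which (1) is solvable.

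The standard formulation is

$$\min_x\ \langle x,Mx-q\rangle\quad\text{subject to}\quad x\in K,\quad q-Mx\in K^\circ. \tag{4}$$

Its objective is nonnegative on the feasible set. If (1) is solvable, its solutions are therefore the minimizers of (4), and they form a closed convex set. (For nonpolyhedral cones, this solvability assumption should be added to [22, Theorem 1(ii)]. A primal-dual pair of semidefinite programs with attained but unequal values, as in [21], gives a skew $M$ for which (4) has a minimizer and (1) has no solution.)

We call a family $\mathcal L$ of pointed closed convex cones with nonempty interior *admissible* if it contains $\mathbb S^2_+$, it is closed under polarity and linear isomorphism, and every proper face of every member is polyhedral. The second-order cones generate an admissible family. It remains admissible when we add the exponential and three-dimensional power cones and their polars, since closed convex cones of dimension at most two are polyhedral.

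An *$\mathcal L$-cone* is a finite product of polyhedral cones and members of $\mathcal L$, and an *$\mathcal L$-formulation* is one in which $L$ is an $\mathcal L$-cone. A set is *$\mathcal L$-representable* if it has the form

$$C=\{x\mid Gx+Az-b\in L\ \text{for some } z\} \tag{5}$$

with such an $L$. The terms *polyhedral*, *second-order cone*, and *semidefinite* are applied to formulations and representations in the same way. Convex quadratic inequalities are second-order cone representable [2].

The next two lemmas are routine. The first is a form of facial reduction [5].

**Lemma 1.** *Let $\mathcal L$ be admissible and let the set (5) be nonempty. We can replace $L$ by another $\mathcal L$-cone, without changing the solutions $(x,z)$, so that*

*(i) for each $x\in\operatorname{ri}C$ there is $z$ with $Gx+Az-b\in\operatorname{ri}L$; and*

*(ii) $\langle u,x\rangle\le\alpha$ holds on $C$ if and only if $G^*v=u$, $A^*v=0$, and $\langle v,b\rangle\le\alpha$ for some $v\in L^\circ$.*

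*Moreover, $\operatorname{cl}C$ is $\mathcal L$-representable, and so is $C^\circ$ when $C$ is a cone.*

*Proof.* Replace $L$ by its smallest face containing all feasible values of $Gx+Az-b$. This is a product of faces, hence an $\mathcal L$-cone, and some feasible value lies in its relative interior. Convex combinations with this point give (i), and conic duality gives (ii). By (ii), the cone $V$ of valid pairs $(u,\alpha)$ is representable. For a cone $C$, its slice $\alpha=0$ is $C^\circ$. Applying this to $V$, we find that $\operatorname{cl}C=\{x\mid(x,-1)\in V^\circ\}$ is representable. ∎

By (i), when $X$ is open, multipliers can always be made to exist at the minimizers of (2). Our negative results thus also apply to programs that are only required to deliver a solution through their primal minimizers.

We say that an LCP is *built from $K$* if its cone is $K^m\times\mathbb R^k$ for some $m$ and $k$.

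**Lemma 2.** *(i) If $K$ is polyhedral, or $\mathcal L$-representable for an admissible $\mathcal L$, then every monotone LCP built from $K$ has a polyhedral formulation or an $\mathcal L$-formulation, respectively.*

*(ii) If the LCP (1) with $M=I$ has a polyhedral or a semidefinite formulation, then $K$ is polyhedral or semialgebraic, respectively.*

*Proof.* (i) The hypotheses pass to products, so consider (1) itself. If $x$ is a solution and $w=q-Mx$, then $w\in N_K(x)$ and $x\in N_{K^\circ}(w)$. The objective gradient in (4) is $M^*x-w$, so $(w,x)$ are multipliers for (4). This settles the polyhedral case. Otherwise, insert in (4) the representations of $K$ and $K^\circ$ given by Lemma 1. Part (ii) of that lemma lifts the two normal vectors to multipliers.

(ii) The solution map is the projection onto $K$. Hence $K$ is the image under $\Pi$ of the set of all $(q,z,v)$ satisfying (3). In the semidefinite case this set is semialgebraic. In the polyhedral case it is a finite union of polyhedra, and a convex finite union of polyhedra is polyhedral. ∎

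## 3. Formulations with One Semidefinite Block

Our plan is to make the constraints of a convex program carry out an algebraic computation. Tarasov and Vyalyi [20] encoded the evaluation of arithmetic circuits in semidefinite programs. We need tests and real roots as well, and we obtain them by carrying each number together with its square.

We begin with the program

$$\min\ \sum_{i=1}^n t_i\quad\text{subject to}\quad\begin{bmatrix}1&q_i\\ q_i&t_i\end{bmatrix}\succeq0,\quad i=1,\dots,n, \tag{6}$$

whose solution is $t_i=q_i^2$. Fix these values of $t_i$ for now. We add variables, linear constraints, and blocks of order two in stages, keeping the system solvable for every $q\in\mathbb R^n$. A function $g(q)$ is *certified* if there are two variables whose values are $g(q)$ and $g(q)^2$ in every solution. Constants and the coordinates $q_i$ can be certified at once. We write $[g>0]$ for the function that equals 1 where $g>0$ and 0 elsewhere.

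**Lemma 3.** *Let $g$ and $h$ be certified. With a bounded number of new variables and constraints, we can*

*(i) impose the equations $w=mg$ and $w'=mg^2$, where $m$ is any variable restricted to a fixed compact interval;*

*(ii) certify $g+h$, $g-h$, and $gh$, if $h$ is a bounded function of $q$; and*

*(iii) certify $[g>0]$.*

*Proof.* (i) After an affine change of $m$, the interval is $[0,1]$. Impose

$$0\preceq\begin{bmatrix}m&w\\ w&w'\end{bmatrix}\preceq\begin{bmatrix}1&g\\ g&g^2\end{bmatrix}.$$

The matrix on the right has rank one. The constraints therefore hold exactly when the middle matrix is $m$ times it, with $0\le m\le1$.

(ii) Part (i) with $m=h$ and with $m=h^2$ gives $gh$ and $g^2h^2$. Then use $(g\pm h)^2=g^2\pm2gh+h^2$.

(iii) Take $\chi\in[0,1]$ and a free variable $s$, and impose

$$w=\chi g,\qquad g\le w,\qquad\begin{bmatrix}w&\chi\\ \chi&s\end{bmatrix}\succeq0.$$

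If $g>0$, the second condition forces $\chi=1$, and $s=1/g$ is feasible. If $g\le0$, then $0\le w=\chi g\le0$, so the block forces $\chi=0$, which is feasible. In both cases $\chi=\chi^2=[g>0]$. ∎

The last block is a device of Netzer and Sinn [13]. For roots we use localizing matrices, as in Lasserre [11], but only of order two.

**Lemma 4.** *Let $W(\xi)$ be a polynomial of degree at most $d$ with certified coefficients. Suppose that, for each $q$, we have $W(0)W(1)<0$, and each derivative of positive order either vanishes identically or has no zero in $(0,1)$. Then the unique root $\rho\in(0,1)$ of $W$ can be certified with $O(d)$ new variables and constraints.*

*Proof.* Let $B_j(\xi)=\binom{d-1}{j}\xi^j(1-\xi)^{d-1-j}$, $0\le j<d$, be the Bernstein basis, and write

$$W(\xi)=(\xi-\rho)\sum_j r_jB_j(\xi).$$

We first show that the $r_j$ are nonzero and have a common sign. If no derivative of positive order of a polynomial $V$ changes sign on $[0,1]$, then its Bernstein coefficients form a monotone sequence from $V(0)$ to $V(1)$. This follows by induction on the degree of the basis: their successive differences are positive multiples of the Bernstein coefficients of $V'$, which lie between $V'(0)$ and $V'(1)$. Apply this to

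$$V_s(\xi)=W'(\rho+s(\xi-\rho)),\qquad 0\le s<1.$$

Both $V_s(0)$ and $V_s(1)$ have the strict sign of $W'$ on $(0,1)$, and hence so do all coefficients of $V_s$. The claim follows because $\sum_jr_jB_j=\int_0^1V_s\,ds$.

Now introduce variables $m_1,\dots,m_{d+1}\in[0,1]$, put $m_0=1$, and define a linear functional on polynomials by $\Lambda(\xi^i)=m_i$. Impose

$$\Lambda(W)=\Lambda(\xi W)=0,\qquad
\begin{bmatrix}\Lambda(B_j)&\Lambda(\xi B_j)\\ \Lambda(\xi B_j)&\Lambda(\xi^2B_j)\end{bmatrix}\succeq0,\quad 0\le j<d. \tag{7}$$

The products in the two equations are supplied by Lemma 3(i). The choice $m_i=\rho^i$ satisfies (7). Conversely, every solution satisfies

$$0=\Lambda\big((\xi-\rho)W\big)=\sum_jr_j\,\Lambda\big((\xi-\rho)^2B_j\big).$$

The blocks make each $\Lambda((\xi-\rho)^2B_j)$ nonnegative, so all these numbers vanish. Since $\sum_jB_j=1$, adding them gives

$$(m_2-m_1^2)+(m_1-\rho)^2=0.$$

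Adding the blocks gives $m_2\ge m_1^2$. Thus $m_1=\rho$ and $m_2=\rho^2$. ∎

By an *algebraic program* we mean a finite sequence of steps, each applied to inputs, real constants, or earlier results. A step is an addition, a subtraction, a multiplication, a test $[g>0]$, or a root step. A root step takes the coefficients of a polynomial and returns its $j$th smallest distinct real root, for a fixed $j$. It returns 0 if the polynomial is zero or has too few roots. Division is a root step of degree one.

If $f:X\to\mathbb R^k$ is semialgebraic, then some algebraic program computes the indicator of $X$ and the values of $f$ on $X$. Indeed, cylindrical decomposition [3, Section 2.3] splits $X$ into finitely many semialgebraic pieces, on each of which each $f_i(q)$ is a root, of fixed index, of a nonzero polynomial $P(q,\cdot)$. Tests identify the pieces.

**Lemma 5.** *Let $X\subset\mathbb R^n$ and $f:X\to\mathbb R^k$ be semialgebraic. We can certify bounded functions $\alpha_1,\dots,\alpha_k,\beta$ such that $\beta=0$ outside $X$, while $\beta>0$ and $f_i=\alpha_i/\beta$ on $X$. Given an algebraic program for $X$ and $f$ with $T$ steps and root steps of degree at most $d$, the number of variables and constraints is at most $(T+n+k)\operatorname{poly}(d)$.*

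*Proof.* We store each value of the program as a fraction, with bounded certified numerator and denominator and with the denominator positive. For an input $q_i$, take $s,s'\in[0,1]$ and use Lemma 3(i) to impose

$$s+sq_i^2=1,\qquad s'+s'q_i^2=s.$$

Then $s=1/(1+q_i^2)$, $s'=s^2$, and $s'q_i^2=(sq_i)^2$, so $q_i=(sq_i)/s$ has the required form. Lemma 3 handles arithmetic and tests on fractions.

For a root step, substitute $(2\xi-1)/(\xi(1-\xi))$ for the unknown and clear denominators. This substitution is an increasing bijection from $(0,1)$ to $\mathbb R$, and it is itself a fraction of the required form. It thus suffices to certify the $j$th root in $(0,1)$ of a polynomial $P$ of degree at most $2d$ with bounded certified coefficients, with default value $1/2$.

We isolate roots by means of derivatives, as in Thom's lemma [3]. For $i=2d,\dots,0$, we construct a sorted list of certified numbers in $[0,1]$, repetitions allowed. It contains 0, 1, and all roots in $(0,1)$ of the derivatives $P^{(l)}$, $l\ge i$, that are not identically zero. Sorting requires only tests and arithmetic. For $i=2d$, take the list $(0,1)$.

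Given consecutive entries $\lambda\le\mu$ of the list for $i+1$, set

$$\chi=[-P^{(i)}(\lambda)P^{(i)}(\mu)>0],\qquad
W(\xi)=\chi P^{(i)}(\lambda+(\mu-\lambda)\xi)+(1-\chi)(\xi-\tfrac12).$$

Lemma 4 applies to $W$ and certifies its root $\rho$. On $[\lambda,\mu]$, the polynomial $P^{(i)}$ is constant or strictly monotone. Unless it is identically zero, it has a root in $(\lambda,\mu)$ exactly when $\chi=1$. The number

$$\chi(\lambda+(\mu-\lambda)\rho)+(1-\chi)$$

equals this root if $\chi=1$, and equals 1 otherwise. At most $2d$ of these numbers differ from 1. Sort them, retain at most the first $2d$, and merge them into the list.

All lists have length $O(d^2)$, and tests select the required root from the last one. A root step thus costs $\operatorname{poly}(d)$. Finally, bring the outputs to a common denominator, which takes $O(k)$ multiplications using partial products, and multiply that denominator by the indicator of $X$. ∎

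It remains to divide by $\beta$. We use the fact, also central to Ramana's dual [14], that a vector on which a positive semidefinite form vanishes lies in its kernel. For any $g$ and $\tau'$,

$$\begin{bmatrix}1&g&\tau'\\ g&g^2&1\\ \tau'&1&\sigma\end{bmatrix}\succeq0\ \text{ for some }\sigma\quad\Longleftrightarrow\quad g\tau'=1. \tag{8}$$

Indeed, the form vanishes at $(g,-1,0)$, and the last row then gives $g\tau'=1$. Conversely, $\sigma=(\tau')^2$ gives a positive semidefinite matrix of rank one.

Certify $g=\beta^2$, and impose the block in (8) together with

$$\begin{bmatrix}\beta&1\\ 1&\tau\end{bmatrix}\succeq0,\qquad\begin{bmatrix}1&\tau\\ \tau&\tau'\end{bmatrix}\succeq0.$$

These constraints are inconsistent when $q\notin X$. When $q\in X$, they say that $\tau'=\beta^{-2}$ and $\tau=\beta^{-1}$. Since $\alpha_i$ is bounded, the constraints of Lemma 3(i) then impose $x_i=\alpha_i\tau=f_i(q)$.

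Now release the variables $t_i$, and add all the constraints constructed above to (6). The objective is at least $\|q\|^2$, with equality exactly when $t_i=q_i^2$ for all $i$. For $q\in X$ this value is attained, so every minimizer has $x=f(q)$. Multipliers exist: assign $-(q_i,-1)(q_i,-1)^T$ to the $i$th block of (6), and zero to every other constraint. We have proved the first part of the following theorem.

**Theorem 1.** *Every semialgebraic map $f:X\to\mathbb R^k$ has a formulation on $X$ whose constraints are linear constraints, blocks of order two, and one block of order three. The objective is linear and independent of $q$, the vector $f(q)$ is part of every primal minimizer, and the size is bounded as in Lemma 5. A feasible point with objective value $\|q\|^2$ exists if and only if $q\in X$.*

*In particular, every monotone LCP over a semialgebraic closed convex cone has such a formulation.*

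*Proof.* For the last statement, let $X$ be the set of $q$ for which (1) is solvable, and let $f(q)$ be the solution of least norm. Both are semialgebraic. ∎

The least-norm solution is also semialgebraic in $(M,q)$. For each semialgebraic $K$, a single program, with both $M$ and $q$ in its right-hand side, therefore solves all monotone LCPs over $K$.

## 4. Second-Order Cone Formulations

The block of order three performs just one division. We now show that admissible cones cannot replace it, and we determine when it is unnecessary. The obstruction is the following bound, which for linear programs follows from the finiteness of the set of dual bases.

**Theorem 2.** *Let $\mathcal L$ be admissible, let $C$ be $\mathcal L$-representable, let $\pi$ be a linear map, and let $\ell$ be an affine function. There is a constant $\gamma$ such that*

$$\ell(x)\le\gamma(1+\|\pi x\|)$$

*for every $x\in C$ for which $\ell$ is bounded above on $\{x'\in C\mid\pi x'=\pi x\}$.*

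*Proof.* Introduce a slack variable in (5), and append the resulting equations to $\pi$. It then suffices to prove the following homogeneous statement. For an $\mathcal L$-cone $L$ and linear $A$ and $\ell$, put

$$\sigma(b)=\sup\{\ell(z)\mid z\in L,\ Az=b\}.$$

Then there is $\gamma$ with

$$\ell(z)\le\gamma\|Az\|\quad\text{whenever } z\in L\text{ and }\sigma(Az)<\infty. \tag{9}$$

Polyhedral cones are linear images of orthants. We may thus assume that $L=L_1\times\dots\times L_m$, where each factor is a half-line or a member of $\mathcal L$. We use induction, first on the number of factors of dimension greater than one, and then on $m$. The case $m=0$ is trivial.

Suppose that the concave function $\sigma$ is finite at some point of $\operatorname{ri}(AL)$. It is then proper [15, Theorem 7.2] and has an affine majorant. Thus $\ell(z)\le\langle u,Az\rangle+\alpha$ on $L$ for some $u$ and $\alpha$, and scaling $z$ gives (9).

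Otherwise, put $Y=L^\circ\cap\operatorname{range}A^*$ and fix $\bar y=A^*\bar u\in\operatorname{ri}Y$. Let $G_j$ be the smallest face of $L_j^\circ$ that contains $\bar y_j$. Take any $z$ as in (9). Since $Az\notin\operatorname{ri}(AL)$, a proper supporting hyperplane of $AL$ gives a nonzero $y\in Y$ with $\langle y,z\rangle=0$. Choose $j$ with $y_j\ne0$. We have $\langle y_j,z_j\rangle=0$. Also $y_j\in G_j$, because $\bar y-\epsilon y\in L^\circ$ for small $\epsilon>0$. There are two cases.

*Case 1: $G_j=L_j^\circ$.* Here $\bar y_j$ is interior to $L_j^\circ$, so for a constant $\kappa_j$,

$$\|z_j\|\le-\kappa_j\langle\bar y_j,z_j\rangle\le-\kappa_j\langle\bar y,z\rangle\le\kappa_j\|\bar u\|\,\|Az\|.$$

Split $A$ and $\ell$ into their parts on the $j$th factor and on the remaining factors. If we hold $z_j$ fixed and vary the remaining part $z_{-j}$ while preserving $A_{-j}z_{-j}$, then $\ell$ stays bounded above. The induction hypothesis for the product without $L_j$ gives

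$$\ell_{-j}(z_{-j})\le\gamma_j\|Az-A_jz_j\|.$$

Together with the bound on $z_j$, this gives (9) with a constant that depends only on $j$.

*Case 2: $G_j$ is a proper face.* Then $\dim L_j>1$, and $G_j$ is polyhedral. Fix a finite set of nonzero generators of $G_j$, independently of $z$. Since $y_j$ is a nonzero nonnegative combination of them, $z_j$ is orthogonal to some generator $g$. So $z_j$ lies in the proper face $L_j\cap g^\perp$, which is polyhedral. The induction hypothesis applies after $L_j$ is replaced by this face. It gives (9) with a constant that depends only on $j$ and $g$.

Only finitely many constants arise, and we take the largest. ∎

**Corollary 1.** *The cone $\mathbb S^3_+$ is not $\mathcal L$-representable for any admissible $\mathcal L$.*

*Proof.* Otherwise apply Theorem 2 with $\ell$ equal to the $(1,3)$ entry, and with $\pi$ selecting the $(1,1)$, $(1,2)$, $(2,2)$, and $(2,3)$ entries. By (8), $\ell$ equals $1/g$ on the nonempty fiber over $(1,g,g^2,1)$. This violates the bound as $g\downarrow0$. ∎

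For second-order cones this is Fawzi's theorem [6], obtained here without a combinatorial argument.

To apply Theorem 2 to formulations, we need a variant of the usual local boundedness property of monotone operators. Consider a monotone LCP

$$\zeta\in\hat K,\qquad r(q)-\hat M\zeta\in\hat K^\circ,\qquad\langle\zeta,r(q)-\hat M\zeta\rangle=0, \tag{10}$$

where $r(q)=r_0+Rq$. Let $D$ be the convex set of $q$ for which (10) is feasible.

**Lemma 6.** *Each $\bar q\in\operatorname{int}D$ has a neighborhood on which $R^*\zeta$ is bounded, uniformly over all solutions $\zeta$ of (10).*

*Proof.* Let $\zeta$ be a solution for $q$, and let $\zeta'$ be feasible for $q'$. Put $w=r(q)-\hat M\zeta$ and $w'=r(q')-\hat M\zeta'$. Then

$$\langle R^*(\zeta-\zeta'),q-q'\rangle=\langle\zeta-\zeta',\hat M(\zeta-\zeta')\rangle+\langle\zeta-\zeta',w-w'\rangle\ge\langle\zeta',w'\rangle.$$

Choose $\delta>0$ such that all the points $q'=\bar q\pm\delta e_i$ lie in $D$, and fix a feasible $\zeta'$ for each. For $\|q-\bar q\|_1\le\delta/2$, the inequality bounds every $\langle R^*\zeta,q'-q\rangle$ above by a constant. One of these numbers is at least $(\delta/2)\|R^*\zeta\|_\infty$. ∎

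We call $\bar q$ a *pole* of $\mathcal S$ on $X$ if $\operatorname{dist}(0,\mathcal S(q^j))\to\infty$ for some sequence $q^j\in X$ with $q^j\to\bar q$. A pole need not belong to $X$.

**Lemma 7.** *Let $\mathcal L$ be admissible. Suppose that $\mathcal S$ has an $\mathcal L$-formulation on $X$, and that each set $\mathcal S(q)$, $q\in X$, is bounded. Then $X$ lies in an $\mathcal L$-representable set whose interior contains no pole of $\mathcal S$.*

*Proof.* The conditions (3) are an instance of (10), with

$$\zeta=(z,v),\quad\hat K=\mathbb R^p\times L^\circ,\quad\hat M=\begin{bmatrix}Q&A^*\\-A&0\end{bmatrix},\quad r(q)=(c(q),-b(q)),$$

where $p$ is the dimension of $z$. The corresponding set $D$ is $\mathcal L$-representable and contains $X$. In the manner of Fitzpatrick [7], we place the solutions in a convex set, namely

$$C=\{(q,u,t,\zeta)\mid\zeta\text{ is feasible for }q,\ \ u=R^*\zeta,\ \ \langle\zeta,\hat M\zeta-r_0\rangle\le t\}.$$

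The last inequality is convex quadratic, so $C$ is $\mathcal L$-representable.

Let $\zeta$ solve (10) for some $q\in X$, and put $u=R^*\zeta$ and $t=\langle q,u\rangle$. Then $(q,u,t,\zeta)\in C$. Any point $(q,u,t,\zeta')\in C$ has $\zeta'$ feasible and $\langle\zeta',\hat M\zeta'-r(q)\rangle\le0$, so $\zeta'$ is a solution too. Thus $\Pi$ maps the whole fiber of $C$ over $(q,u,t)$ into the bounded set $\mathcal S(q)$. We apply Theorem 2 to each component of $\Pi$ and its negative, and obtain a constant $\gamma$ with

$$\operatorname{dist}(0,\mathcal S(q))\le\|\Pi(q,\zeta)\|\le\gamma\big(1+\|q\|+\|u\|+|\langle q,u\rangle|\big).$$

By Lemma 6, the right-hand side is bounded near each point of $\operatorname{int}D$. ∎

For semialgebraic problems on open sets, this is the only obstruction.

**Theorem 3.** *Let $\mathcal S$ be a semialgebraic multifunction with nonempty compact values on an open semialgebraic set $X$. Then $\mathcal S$ has a second-order cone formulation on $X$ if and only if $X$ lies in a second-order cone representable set $D$ whose interior contains no pole of $\mathcal S$ on $X$.*

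*Proof.* Necessity is Lemma 7. For sufficiency we may take $D$ closed, by Lemma 1. Note that $X\subset\operatorname{int}D$. Let $f(q)$ be the lexicographically first point of least norm in $\mathcal S(q)$. This map is semialgebraic. On $\operatorname{int}D$, define

$$\delta(q)=\max\{\delta\in[0,1]\mid q\pm\delta e_i\in D\text{ for all }i\},\qquad h(q)=1+\|q\|+1/\delta(q)\ge2.$$

Each sublevel set of $h$ lies in a compact subset of $\operatorname{int}D$, where there are no poles. Hence

$$s\mapsto\sup\{\|f(q)\|\mid q\in X,\ h(q)\le s\}$$

is finite, with the empty supremum taken as zero. It is nondecreasing and semialgebraic, and so it is polynomially bounded [3, Section 2.6]. Consequently $\|f\|\le g:=h^N$ on $X$, for some power of two $N$. The epigraph of $g$ is second-order cone representable, by the formula for $h$ and repeated squaring.

Add to (6) the constraints $(q,\tau)\in\operatorname{epi}g$ and $\tau'\ge\tau^2$, and add $\tau'$ to its objective. For $q\in\operatorname{int}D$, the minimizers of this program have $t_i=q_i^2$, $\tau=g(q)$, and $\tau'=g(q)^2$. By Lemma 1(i), we can arrange that they have multipliers.

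Next add the system of Lemma 5 for the map $f/g$. Using the constraints of Lemma 3(i), impose

$$m_i\in[-1,1],\qquad m_i\beta=\alpha_i,\qquad x_i=m_i\tau.$$

For $q\in X$, each of the earlier minimizers extends to the new variables, and every extension has $x=f(q)$. The optimal value is therefore unchanged, and the earlier multipliers extend by zeros. ∎

Theorem 3 covers every single-valued semialgebraic map on an open set. It also covers every monotone LCP over a semialgebraic cone, with $X$ the interior of the set of $q$ for which it is solvable. The solution sets there are compact, by Lemma 6 with $R=I$.

We now construct, from any nonpolyhedral closed convex cone $K$, a problem whose poles fill the relative boundary of $K$. Mirkil [12] proved that a closed convex cone is polyhedral if all its two-dimensional projections are closed. So there is a linear map $E$ for which $EK$ is not closed. Choose

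$$b_0\in\operatorname{cl}(EK)\setminus EK,\qquad a\in\operatorname{ri}(EK),\qquad e\in\operatorname{ri}K.$$

We have $a\neq0$, since $EK$ is not a subspace. For a parameter $p$ in the linear span of $K$, consider

$$\min_{y,z,s}\ \tfrac12\|z\|^2\quad\text{subject to}\quad y+se=p,\quad Ez-sa=b_0,\quad y\in K,\quad z\in K. \tag{11}$$

Every feasible point has $s>0$, for otherwise $b_0=Ez-sa\in EK$. Feasibility thus implies $p\in\operatorname{ri}K$. Conversely, if $p\in\operatorname{ri}K$ and $s>0$ is small, then

$$p-se\in\operatorname{ri}K,\qquad b_0+sa\in\operatorname{ri}(EK)=E(\operatorname{ri}K),$$

so Slater's condition holds. On the feasible set, $s$ and $y$ are affine functions of $z$ and $p$. Hence for $p\in\operatorname{ri}K$, problem (11) has a unique minimizer, with $z$-component $z(p)$, and it has multipliers.

Every relative boundary point $\bar p$ of $K$ is a pole of $z(\cdot)$. If it were not, then $z(p)$ would be bounded along a sequence in $\operatorname{ri}K$ tending to $\bar p$, and a limit of the minimizers would be feasible for $\bar p$.

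The optimality conditions of (11) form a monotone LCP over $K\times K\times\mathbb R^k$, whose constant vector is affine in $p$. Its matrix has the block structure of [22, Example 1]. Suppose that this LCP has an $\mathcal L$-formulation. Restricting the constant vector and retaining only $z$, we obtain an $\mathcal L$-formulation of $z(\cdot)$ on $\operatorname{ri}K$. Lemma 7, applied in the span of $K$, gives a representable convex set $D\supset\operatorname{ri}K$ whose interior misses the boundary of $K$. That interior is connected, so it equals $\operatorname{ri}K$. Thus $K=\operatorname{cl}D$, which is $\mathcal L$-representable by Lemma 1.

We can now state the classification.

**Theorem 4.** *Let $K$ be a closed convex cone, and consider all monotone LCPs over the cones $K^m\times\mathbb R^k$.*

*(i) They all have polyhedral formulations if and only if $K$ is polyhedral.*

*(ii) For any admissible family $\mathcal L$, such as the second-order cones, they all have $\mathcal L$-formulations if and only if $K$ is $\mathcal L$-representable.*

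*(iii) They all have semidefinite formulations if and only if $K$ is semialgebraic. In that case, linear constraints, blocks of order two, and one block of order three suffice.*

*Proof.* Part (i), sufficiency in (ii), and necessity in (iii) are Lemma 2. Necessity in (ii) is trivial for polyhedral $K$, and the discussion of (11) proves it for all other cones. Sufficiency in (iii) is Theorem 1. ∎

## 5. Examples

The first example shows that the obstruction of Section 4 occurs for well-posed problems. The second concerns cones with no semidefinite representation.

*Example 1.* For a positive definite parameter $P$ of order $r$, consider

$$\min_Y\ \operatorname{trace}Y\quad\text{subject to}\quad\begin{bmatrix}P&I\\ I&Y\end{bmatrix}\succeq0. \tag{12}$$

This program and its dual are strictly feasible, and the unique minimizer is $Y=P^{-1}$. Every boundary point of $\mathbb S^r_+$ is a pole. By Lemmas 7 and 1, an $\mathcal L$-formulation would make $\mathbb S^r_+$ representable, contrary to Corollary 1 when $r\ge3$. Hence no QP over second-order, exponential, and three-dimensional power cones is a formulation of (12) for $r\ge3$, whatever its size.

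On the other hand, Gaussian elimination tests positive definiteness and computes $P^{-1}$ in $O(r^3)$ steps. Theorem 1 gives a formulation with $O(r^3)$ linear constraints and blocks of order two, and one block of order three.

*Example 1A.* If the parameter in (12) is restricted to $P\succ I$, there are no poles, and Theorem 3 gives a second-order cone formulation. The requirement of affine recovery also matters. If division is allowed after the program has been solved, then (6) and Lemma 5 deliver any semialgebraic map without the block of order three.

*Example 2.* Let $K$ be the cone of copositive matrices of order at least five, or the cone of nonnegative ternary sextics. These cones are semialgebraic and have no semidefinite representation [4, 18]. The constraint $x\in K$ in (4) therefore cannot be passed to a semidefinite solver. By Theorem 4, every monotone LCP built from $K$ nevertheless has a formulation with second-order cones and one block of order three. For the LCP arising from (11), that block cannot be omitted.

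*Example 2A.* The formulations of Theorem 1 have unbounded solution sets, since $\sigma$ in (8) can always be increased. For the cones of Example 2, every semidefinite formulation of the map $z(\cdot)$ from (11) has an unbounded primal-dual solution set at every $p\in\operatorname{ri}K$.

To see this, write its optimality conditions as (10), and let $F=\hat M\hat K+\hat K^\circ$, so that $D=r^{-1}(F)$. A maximal monotone multifunction has a nonempty bounded value only at interior points of its domain [16, Corollary 12.38]. A bounded solution set at one parameter $p_0$ would therefore give $r(p_0)\in\operatorname{int}F$. By convexity, $r(p)\in\operatorname{int}F$ for all $p\in\operatorname{int}D$. Lemma 6, with $r$ itself as the parameter, then shows that $\operatorname{int}D$ contains no poles. As before, $K=\operatorname{cl}D$. But $D$ is semidefinite representable, and hence so is its closure [19, Corollary 1.9], which is a contradiction.
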